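\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\D}{\mathbf D}
\newcommand{\I}{\mathbf I}\newcommand{\M}{\mathbf M}\newcommand{\T}{\mathbf T}
\newcommand{\U}{\mathbf U}\newcommand{\V}{\mathbf V}\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}\newcommand{\rr}{\mathbf r}\newcommand{\ee}{\mathbf e}
\newcommand{\vv}{\mathbf v}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\us}{\underline s}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}

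\title{Extremes of linear spectral statistics over exponentially many populations and subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X$ be a $p\times n$ matrix, $p=O(n)$, whose entries are i.i.d., standardized and have a finite fourth moment. We study families of linear spectral statistics, with $C^3$ test functions, of sample covariance matrices built from the same $\X$. The population matrix and the weights of the observations are bounded and may vary over the family. For a family with at most $e^{\ell}$ members, $\ell\ge1$, the largest centered statistic is $O(\sqrt\ell)$ in mean. If $\ell=o(n^2)$, it is within Wasserstein distance $o(\sqrt\ell)$ of the maximum of the Gaussian field with the same covariance. Neither the range $o(n^2)$ nor the moment condition can be improved. For the family of all subsamples of size $m\sim\rho n$, under the usual assumptions of the central limit theorem, this field is asymptotically a mean field spin glass. The largest statistic exceeds its Mar\v cenko--Pastur value by $\sqrt n$ times a ground state energy, up to $o_p(\sqrt n)$. For $\rho\ge1/4$ we express that energy by a Parisi formula. For real entries with a bounded density and $p/m\to y\in(0,1)$, this determines the second order term of the minimum and maximum covariance determinants.
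\end{abstract}

\section{Introduction}
\subsection{Main results}
The central limit theorem (CLT) for linear spectral statistics (LSSs) describes a fixed number of statistics, chosen before the data are seen. Many procedures search instead. They look for the subsample with the smallest covariance determinant, or for the most atypical set of variables, among exponentially many candidates. We ask how large a family of LSSs can be if its maximum is still to be predicted by a Gaussian field, and we then compute the maximum over all subsamples of a given size. Our starting point is the functional CLT of \citet{Cui26}. Its covariance is written as an integral over an auxiliary variable $t\in[0,1]$. That variable turns out to be the overlap of a spin glass.

Let $\X=(x_{ij})$ be a $p\times n$ random matrix. For a nonnegative definite $p\times p$ matrix $\T$, a nonnegative diagonal $n\times n$ matrix $\W$ and a test function $f$, put $\theta=(\T,\W,f)$ and
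\[
L_\theta=\tr f\Big(\frac1n\T^{1/2}\X\W\X^*\T^{1/2}\Big).
\]
The choice $\W=\I$ gives the LSS of a general sample covariance matrix, and a multiple of a coordinate projection $\W$ selects a subsample. Sets of variables can be selected through $\T$.

We take the test functions from the class $\mathcal A$ of real functions on $[0,\infty)$ of the form
\begin{equation}\label{class}
f(x)=f(0)+\int_{[0,\infty)}\frac{1-\cos(t\sqrt x)}{t^2}\,\mu(dt),\qquad
\|f\|_*:=\int(1+t)^{1/4}|\mu|(dt)<\infty,
\end{equation}
where $\mu$ is a signed measure and the integrand is $x/2$ at $t=0$. This class contains $f(x)=x$ and all compactly supported $C^3$ functions. On functions with a common compact support, $\|f\|_*\le K\|f\|_{C^3}$; see Section \ref{sec:der}.

\begin{assumption}\label{as:x}
The $x_{ij}$ are i.i.d. real or complex variables whose law does not depend on $n$, with $\E x_{11}=0$, $\E|x_{11}|^2=1$ and $\E|x_{11}|^4<\infty$.
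\end{assumption}

\begin{assumption}\label{as:family}
$\Theta_n$ is a finite nonrandom set of triples $(\T,\W,f)$. The quantities $p/n$, $\|\T\|$, $\|\W\|$ and $\|f\|_*$ are bounded uniformly in $n$ and over $\Theta_n$.
\end{assumption}

Let $\mathbb W(Y,Y')=\sup|\E\varphi(Y)-\E\varphi(Y')|$, the supremum being over $1$-Lipschitz $\varphi$, denote the Wasserstein distance.

\begin{theorem}\label{thm:gauss}
Under Assumptions \ref{as:x} and \ref{as:family}, put $\ell_n=1+\log|\Theta_n|$, and let $(Z_\theta)_{\theta\in\Theta_n}$ be a Gaussian vector with the same mean and covariance as $(L_\theta)_{\theta\in\Theta_n}$.

\textup{(i)} There is a constant $K$ such that $\E\max_\theta|L_\theta-\E L_\theta|\le K\sqrt{\ell_n}$.

\textup{(ii)} If $\ell_n=o(n^2)$, then
\begin{equation}\label{main}
\sup_{u\in\R^{\Theta_n}}\mathbb W\Big(\max_\theta(L_\theta+u_\theta),\ \max_\theta(Z_\theta+u_\theta)\Big)=o\big(\sqrt{\ell_n}\big).
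\end{equation}

\textup{(iii)} Let the entries be real Gaussian and $\liminf p/n>0$. For every $c>0$ there are families with $\W=\I$, $f(x)=x$, $\|\T\|\le1$ and $\ell_n\le cn^2$ for large $n$, for which \eqref{main} fails.
\end{theorem}

\begin{remark}
The probability that $\max_\theta(L_\theta+u_\theta)\le0$ is the joint distribution function at $-u$. So for families of bounded size, \eqref{main} is a joint CLT. For growing families it is an approximation on the scale $\sqrt{\ell_n}$ of the maximum. It does not describe the fluctuations of the maximum about its mean.
\end{remark}

\begin{remark}
The fourth moment is needed even for one statistic. If $\E|x_{11}|^4=\infty$ and $p=n$, the Marcinkiewicz--Zygmund inequality gives $\E|n^{-1}\tr\X\X^*-p|\to\infty$.
\end{remark}

We turn to subsamples. For $J\subset\{1,\dots,n\}$ with $|J|=m$, let
\[
\B_J=\frac1m\sum_{j\in J}\T_p^{1/2}\X_{\cdot j}\X_{\cdot j}^*\T_p^{1/2},\qquad
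G_J=p\big[F^{\B_J}-F^{y_n,H_p}\big].
\]
Here $F^{\A}$ is the empirical spectral distribution of $\A$, $H_p=F^{\T_p}$, $y_n=p/m$, and $F^{y,H}$ is the generalized Mar\v cenko--Pastur law \citep{Sil95}. The Stieltjes transform $\us=\us(z)$ of $(1-y)\delta_0+yF^{y,H}$ solves
\begin{equation}\label{MP}
z=-\frac1{\us}+y\int\frac{t}{1+t\us}\,dH(t).
\end{equation}

\begin{assumption}\label{as:T}
$m/n\to\rho\in(0,1)$ and $y_n\to y\in(0,\infty)$. The matrices $\T_p$ are nonrandom, nonnegative definite and bounded in norm, and $H_p\to H$ weakly.
\end{assumption}

\begin{assumption}\label{as:f}
$f\in C^3[0,\Lambda]$ is real, where $\Lambda>(\sqrt y+\rho^{-1/2})^2\limsup_p\|\T_p\|$.
\end{assumption}

\begin{assumption}\label{as:sym}
Either $\X$ and $\T_p$ are real, and we set $\kappa=2$, or $\E x_{11}^2=0$, and we set $\kappa=1$. In both cases $\beta_x=\E|x_{11}|^4-1-\kappa$.
\end{assumption}

\begin{assumption}\label{as:had}
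For all $z_1,z_2$ of sufficiently large modulus,
\[
\frac1p\sum_{i=1}^p\big[\T_p(\us(z_1)\T_p+\I)^{-1}\big]_{ii}\big[\T_p(\us(z_2)\T_p+\I)^{-1}\big]_{ii}\to h_1(z_1,z_2).
\]
\end{assumption}

With probability tending to one, $[0,\Lambda]$ contains the spectra of all the $\B_J$. Assumption \ref{as:had} is automatic for diagonal $\T_p$. Define
\begin{align}
a(z_1,z_2)&=y\,\us(z_1)\us(z_2)\int\frac{t^2\,dH(t)}{(1+t\us(z_1))(1+t\us(z_2))},\nonumber\\
\Xi_q(z_1,z_2)&=\kappa\int_0^q\frac{a(z_1,z_2)}{1-ta(z_1,z_2)}\,dt+q\,y\beta_x\,\us(z_1)\us(z_2)h_1(z_1,z_2),\qquad 0\le q\le1.\label{Xi}
\end{align}
For a real polynomial $f$, integrating over a large positively oriented circle, set
\begin{equation}\label{xi}
\xi_f(q)=-\frac1{4\pi^2}\oint\!\!\oint f'(z_1)f'(z_2)\,\Xi_q(z_1,z_2)\,dz_1dz_2 .
\end{equation}
Thus $\xi_f(1)$ is the variance in the usual CLT.

We call $\xi(q)=\sum_{l\ge1}c_lq^l$ a \emph{mixture} if $c_l\ge0$ and $\sum lc_l<\infty$. A mixture defines a spin glass on the subsets of size $m$, namely
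\begin{equation}\label{glass}
Z^\xi_J=\sum_{l\ge1}\sqrt{\frac{c_l}{m^l}}\sum_{j_1,\dots,j_l\in J}g_{j_1\dots j_l},\qquad
\E Z_J^\xi Z^\xi_{J'}=\xi\Big(\frac{|J\cap J'|}m\Big),
\end{equation}
with independent standard normal coefficients. Its \emph{ground state energy} is
\[
\mathcal E_\rho(\xi)=\lim_{n\to\infty,\ m/n\to\rho}n^{-1/2}\,\E\max_{|J|=m}Z_J^\xi .
\]
The limit exists by Section \ref{sec:ground}. Finally, let $\zeta$ be a power series with nonnegative coefficients and $\zeta'(1)<\infty$, and let $\gamma:[0,1)\to[0,\infty)$ be a nondecreasing step function. Solve
\[
\partial_t\Phi+\tfrac12\zeta''(t)\big(\partial_u^2\Phi+\gamma(t)(\partial_u\Phi)^2\big)=0,\qquad\Phi(1,u)=|u|,
\]
by the Cole--Hopf transformation on each step. With $Z$ standard normal, the \emph{Parisi functional} is
\begin{equation}\label{parisi}
\mathcal P_\zeta(\gamma,\lambda)=\E\,\Phi\big(0,\lambda+\sqrt{\zeta'(0)}\,Z\big)-\frac12\int_0^1t\,\zeta''(t)\gamma(t)\,dt .
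\end{equation}

\begin{theorem}\label{thm:parisi}
Let Assumptions \ref{as:x} and \ref{as:T}--\ref{as:had} hold.

\textup{(i)} The map $f\mapsto\xi_f$ extends continuously from the polynomials to a map $C^3[0,\Lambda]\to C[0,1]$, and every $\xi_f$ is a mixture. If $\T_p=\I$ and $f(1+y+2\sqrt y\cos u)=\sum_{l\ge0}\hat f_l\cos lu$, then
\begin{equation}\label{white}
\xi_f(q)=\frac\kappa4\sum_{l\ge1}l\hat f_l^2q^l+\frac{\beta_x}4\hat f_1^2q .
\end{equation}

\textup{(ii)} In probability,
\[
\frac1{\sqrt n}\max_{|J|=m}\int f\,dG_J\to\mathcal E_\rho(\xi_f),\qquad
\frac1{\sqrt n}\min_{|J|=m}\int f\,dG_J\to-\mathcal E_\rho(\xi_f).
\]

\textup{(iii)} If $\rho\ge1/4$, then for every mixture $\xi$,
\begin{equation}\label{formula}
\mathcal E_\rho(\xi)=\inf_{\gamma,\ \lambda\in\R}\big\{\mathcal P_\zeta(\gamma,\lambda)-(2\rho-1)\lambda\big\},\qquad
\zeta(t)=\xi\Big(1-\frac{1-t}{4\rho}\Big).
\end{equation}
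\end{theorem}

\begin{remark}
Since $\xi(q)\le\xi(1)q$, Slepian's inequality gives $\mathcal E_\rho(\xi)\ge c_\rho\sqrt{\xi(1)}$ with $c_\rho>0$. Hence, whenever the CLT for $f$ is nondegenerate, the error $\int f\,d(F^{\B_J}-F^{y_n,H_p})$ of the worst subsample has exact order $n^{-1/2}$. For a fixed subsample it has order $n^{-1}$.
\end{remark}

The smallest covariance determinant of a subsample defines the robust estimator of \citet{Rou84}. The largest is the criterion of $D$-optimal subsampling.

\begin{corollary}\label{cor:det}
Let Assumption \ref{as:x} hold with real entries having a bounded density. Let $\T_p$ be any positive definite matrices, $m/n\to\rho\in(0,1)$ and $p/m\to y\in(0,1)$. Put
\[
\xi(q)=-2\log(1-yq)+(\E x_{11}^4-3)\,yq .
\]
Then
\[
\min_{|J|=m}\log\det\B_J=\log\det\T_p+(p-m)\log\Big(1-\frac pm\Big)-p-\sqrt n\,\mathcal E_\rho(\xi)+o_p(\sqrt n).
\]
The same holds for the maximum with $+\sqrt n\,\mathcal E_\rho(\xi)$. Both statements remain true if each subsample is centered at its own mean.
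\end{corollary}

\subsection{Literature review}
The CLT for LSSs of general sample covariance matrices is due to \citet{BS04} for analytic test functions, and \citet{PZ08} added the fourth cumulant terms. Nonanalytic functions were treated by \citet{LP09} and \citet{BWZ10} for $\T_p=\I$. \citet{NY16} allowed general $\T_p$ under four moments, with $f\in C^3$ for the fluctuations and $f\in C^{18}$ for the bias. \citet{Cui26} consider $C^3$ functions with the Mar\v cenko--Pastur centering under eight moments, and rates of convergence under ten. We use a resolvent identity from that paper, but none of its theorems. For rates see also \citet{Cha09}, \citet{BH23} and \citet{Cui25}, and for weighted observations see \citet{Ren26}.

The closest results on several matrices built from the same data are those of \citet{Bor14} and \citet{DP18}. They prove joint CLTs for finitely many overlapping submatrices of Wigner and white Wishart matrices. The dependence on the overlap in \eqref{white} is already found there for polynomials. \citet{DD24} treat the one-parameter family of initial segments of the sample. \citet{CL09} show that most principal submatrices of a Hermitian matrix have nearly the same spectral distribution, and \citet{CJL21} study extreme eigenvalues over all small principal submatrices. We know of no earlier result on the extreme LSS over all submatrices of proportional size.

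Gaussian approximation of maxima is well developed for sums of independent vectors; see \citet{CCK13} and \citet{LM26}. The Parisi formula was proved by \citet{Tal06} and \citet{Pan14}, and its zero temperature form by \citet{AC17}. It gives the second order term of extremal cuts in random graphs \citep{DMS17}. There the objective is linear in the independent variables, whereas an LSS is not.

\subsection{Organization}
Section \ref{sec:tools} develops two tools. Theorem \ref{thm:gauss} is proved in Section \ref{sec:proof1}. Theorem \ref{thm:parisi} and Corollary \ref{cor:det} are proved in Section \ref{sec:proof2}. Section \ref{sec:lemmas} states the known results that we use, and Appendix \ref{app} bounds the bias.

\subsection{Notation and conventions}
The letter $K$ stands for constants that depend only on the law of $x_{11}$ and on the bounds and limits in the assumptions. A constant $K_\epsilon$ may also depend on $\epsilon$. We write $\|\cdot\|$ for spectral and Euclidean norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_r=(\E|Y|^r)^{1/r}$. Matrix positions $e=(i,j)$ are listed in a fixed order, and $\X^e$ is $\X$ with $x_e$ replaced by zero. We regard $\mathbb C^{p\times n}$ as a real Euclidean space, so that a gradient $\nabla F$ has entries $\partial_eF\in\mathbb C$. We abbreviate $\ell=\ell_n$ and $\T=\T_p$.

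\subsection{Contribution and proof strategy}
The usual martingale method regards an LSS as a sum of $n$ column contributions. This suggests a Gaussian approximation only for $\ell=o(n)$, which just misses the subsample problem. We work with the $pn$ entries instead.

\textit{$\bullet$ Gaussian approximation.} Let $\vartheta$ be the maximizing index. It carries at most $\ell$ units of information about $\X$, a viewpoint used by \citet{RZ16}. The coupling of \citet{Mar96} then gives a copy of $\X$ that is independent of $\vartheta$ and differs from $\X$ in about $n\sqrt\ell$ entries. We expand $L_\vartheta$ around this copy. The gradient has to be estimated only for a nonrandom index, and the Hessian is always $O(1/n)$. No union bound is taken, which is why four moments suffice. The same argument lets us smooth the entries. It also shows that the Stein kernel of the whole family is uniformly close to its mean when the changed fraction $\sqrt\ell/n$ is small. This is the source of the threshold $n^2$.

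\textit{$\bullet$ Subsamples.} The covariance of the LSSs of two subsamples with $k$ common observations is the variance of the martingale stopped at time $k$. This replaces $\int_0^1$ by $\int_0^q$ in the covariance formula, and expanding in $q$ gives the mixture. For $\rho\ge1/4$ the field \eqref{glass} is asymptotically a mixed Ising spin glass restricted to a fixed magnetization, to which the Parisi formula applies.

\section{Derivative bounds and decoupling}\label{sec:tools}
\subsection{Derivatives of an LSS}\label{sec:der}
Let $f\in C^3$ have compact support and put $k(u)=f(u^2)$. By Plancherel's theorem, $k''(u)=\int_0^\infty\cos(tu)w(t)\,dt$ with $\int(1+t)^2w^2\le K\|f\|_{C^3}^2$, where $K$ depends on the support. Integrating twice gives \eqref{class} with $\mu(dt)=w(t)dt$, and the Cauchy--Schwarz inequality gives $\|f\|_*\le K\|f\|_{C^3}$. The function $x$ corresponds to $\mu=2\delta_0$. For $z<0$, the function
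\[
f_z(x)=\log(1-x/z)
\]
corresponds to $\mu(dt)=2te^{-t\sqrt{-z}}dt$. As in \citet{LP09}, the Fourier representation reduces derivative bounds to Duhamel's formula.

\begin{lemma}\label{lem:der}
Under Assumption \ref{as:family}, let $F=L_\theta$, regarded as a function of the data matrix. Then $F$ is $C^2$, $\nabla F(\mathbf 0)=0$, and for all $\U,\widetilde\U$,
\begin{equation}\label{hess}
\|\nabla^2F(\U)\|\le\frac Kn,\qquad
\|\nabla^2F(\U)-\nabla^2F(\widetilde\U)\|\le\frac Kn\min\Big\{1,\frac{\|\U-\widetilde\U\|}{\sqrt n}\Big\}^{1/4}.
\end{equation}
If $\U$ has independent centered entries with fourth moments at most $K$, then
\begin{equation}\label{deloc}
\max_e\|\partial_eF(\U)\|_4\le K/n .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
\M=\M(\U)=\frac1{\sqrt n}\begin{pmatrix}0&\T^{1/2}\U\W^{1/2}\\ \W^{1/2}\U^*\T^{1/2}&0\end{pmatrix}.
\]
The spectrum of $\M$ is symmetric, so $F=pf(0)+\int F_t\,\mu(dt)$ with $F_t=(2t^2)^{-1}\tr(\I-e^{it\M})$. The case $t=0$ is understood as a limit. In directions $\Delta,\Delta'$,
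\begin{align*}
\nabla F_t[\Delta]&=\frac1{2it}\tr e^{it\M}\M(\Delta),\\
\nabla^2F_t[\Delta,\Delta']&=\frac12\int_0^1\tr e^{ist\M}\M(\Delta')e^{i(1-s)t\M}\M(\Delta)\,ds .
\end{align*}
The gradient vanishes at zero. The bounds \eqref{hess} follow from $\|\M(\Delta)\|_F\le K\|\Delta\|_F/\sqrt n$ and
\[
\|e^{it\M(\U)}-e^{it\M(\widetilde\U)}\|\le\min\{2,Kt\|\U-\widetilde\U\|/\sqrt n\}.
\]

For \eqref{deloc}, let $e=(i,j)$, $\vv=(\T^{1/2}\ee_i,0)$ and $\ee=(0,\ee_j)$, where $\ee_i,\ee_j$ are coordinate vectors. Then
\[
|\partial_eF_t|\le\frac K{t\sqrt n}\big(|\vv^*e^{it\M}\ee|+|\vv^*e^{-it\M}\ee|\big).
\]
Write $\M=\M_0+\rr\ee^*+\ee\rr^*$, where $\rr=(\W_{jj}/n)^{1/2}(\T^{1/2}\U_{\cdot j},0)$. The matrix $\M_0$ does not involve column $j$, and $\M_0\ee=0$. Hence $\vv^*e^{is\M_0}\ee=0$, and Duhamel's formula gives
\[
|\vv^*e^{\pm it\M}\ee|\le\int_0^t|\vv^*e^{\pm is\M_0}\rr|\,ds .
\]
Given $\M_0$, the quantity $\vv^*e^{\pm is\M_0}\rr$ is a linear form in $\U_{\cdot j}$ whose coefficient vector has norm at most $K/\sqrt n$. Its $L^4$ norm is therefore at most $K/\sqrt n$. So $\|\partial_eF_t\|_4\le K/n$ uniformly in $t$, and we integrate against $|\mu|$.
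\end{proof}

By Taylor's formula,
\begin{equation}\label{oneentry}
|F(\X)-F(\X^e)|\le|\partial_eF(\X)||x_e|+K|x_e|^2/n .
\end{equation}
The right side has second moment at most $K/n^2$. The Efron--Stein inequality, in the form $\Var F\le\sum_e\E|F(\X)-F(\X^e)|^2$, gives $\Var L_\theta\le K$.

\subsection{Decoupling a random index}
The next lemma is a form of the coupling inequality of \citet{Mar96}. We prove the version that we need.

\begin{lemma}\label{lem:dec}
Let $g=(g_e)_{e\le N}$ be i.i.d. random vectors, and let $\vartheta$ be a random variable on the same space taking at most $\exp(h)$ values, $h\ge1$. On an extension of the space there is $g'$, distributed as $g$ and independent of $\vartheta$, with the following properties. Put $I_e=I(g_e\ne g_e')$. If each $\eta_e\ge0$ is a function of $(\vartheta,g')$, or if each $\eta_e\ge0$ is a function of $g_e$, then
\begin{equation}\label{dec}
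\E\sum_eI_e\eta_e\le\Big(2h\,\E\sum_e\eta_e^2\Big)^{1/2}.
\end{equation}
Moreover, $\|\sum_eI_e\|_2\le3\sqrt{Nh}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $g_1$, and let $\pi_e$ be the $\nu$-density of $g_e$ given $\vartheta$ and the earlier coordinates. Given $\vartheta=\theta$, the density $\prod_e\pi_e(g_e)$ of $g$ is at most $1/\PP(\vartheta=\theta)$. Hence $\sum_e\E\int\pi_e\log\pi_e\,d\nu\le h$. Since $r\log r-r+1\ge(r-1)^2/(2\max\{r,1\})$,
\begin{equation}\label{entropy}
\sum_e\E\int\big[(1-\pi_e)_+^2+\pi_e(1-1/\pi_e)_+^2\big]d\nu\le2h .
\end{equation}

Using fresh randomness at each step, set $g_e'=g_e$ with probability $\min\{1,1/\pi_e(g_e)\}$. Otherwise draw $g_e'$ from the law proportional to $(1-\pi_e)_+\nu$. Let $\mathcal G_e$ be generated by $\vartheta$ and the coordinates of $g,g'$ up to $e$. Given $\mathcal G_{e-1}$, the variable $g_e$ has law $\pi_e\nu$, and $g_e'$ has law $\nu$. Thus $g'$ is i.i.d. and independent of $\vartheta$, and its coordinates after $e$ are independent of $\mathcal G_e$. It follows that
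\[
\E(I_e\mid\mathcal G_{e-1},g')=(1-\pi_e(g_e'))_+,\qquad
\E(I_e\mid\mathcal G_{e-1},g_e)=(1-1/\pi_e(g_e))_+ .
\]
Both cases of \eqref{dec} now follow from \eqref{entropy} by the Cauchy--Schwarz inequality.

Finally, let $\bar I_e=\E(I_e\mid\mathcal G_{e-1})=\int(1-\pi_e)_+d\nu$. By \eqref{entropy}, $\|\sum\bar I_e\|_2\le\sqrt{2Nh}$. By orthogonality, $\|\sum(I_e-\bar I_e)\|_2\le\sqrt N$.
\end{proof}

We always use the lemma with $N=pn$ and $h\le K\ell$. If each of the arrays $\eta,\tilde\eta$ is of one of the two types in the lemma, then \eqref{dec}, applied to their squares, gives
\begin{equation}\label{work}
\E\sum_eI_e\eta_e\tilde\eta_e\le Kn\sqrt\ell\,\max_e\|\eta_e\|_4\max_e\|\tilde\eta_e\|_4 .
\end{equation}

\section{Proof of Theorem \ref{thm:gauss}}\label{sec:proof1}
We may assume that $x_e=\phi(g_e)$, where the $g_e$ are independent standard real Gaussian variables and $\phi:\R\to\mathbb C$ is a Borel function. When bounding the maximum of an absolute value, we add the triples $(\T,\W,-f)$ to the family and drop the absolute value.

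\subsection{The maximal inequality}
Let $\vartheta$ maximize $L_\theta-\E L_\theta$. Take $g'$ from Lemma \ref{lem:dec} and put $x_e'=\phi(g_e')$. Since $\X'$ is independent of $\vartheta$,
\[
\E\max_\theta(L_\theta-\E L_\theta)=\E[L_\vartheta(\X)-L_\vartheta(\X')].
\]
By Taylor's formula at $\X'$ and \eqref{hess}, this is at most
\[
\E\sum_eI_e\Big(|\partial_eL_\vartheta(\X')|+\frac Kn(|x_e|+|x_e'|)\Big)(|x_e|+|x_e'|).
\]
Independence and \eqref{deloc} give $\|\partial_eL_\vartheta(\X')\|_4\le K/n$. Part (i) follows from \eqref{work}.

\subsection{Truncation and smoothing}
Fix $\epsilon\in(0,1)$. Choose a smooth function $\psi$, bounded together with its derivative, such that $v_e=\psi(g_e)$ is centered and $\|x_e-v_e\|_4\le\epsilon$. Put
\[
\V=(v_e),\qquad R_\theta=L_\theta(\X)-L_\theta(\V),\qquad
\omega=\epsilon^{1/4}+\|x_{11}I(|x_{11}|>\epsilon^{-1/2})\|_4 .
\]
Then $\omega\to0$ as $\epsilon\to0$. In this subsection and the next, $o(1)$ refers to $n\to\infty$ with $\epsilon$ fixed.

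\begin{proposition}\label{prop:smooth}
$\E\max_\theta|R_\theta-\E R_\theta|\le(K\omega+o(1))\sqrt\ell$, and $\max_\theta\Var R_\theta\le K\omega^2+o(1)$.
\end{proposition}

\begin{proof}
For $F=L_\theta$, matrices $\U,\widetilde\U$ and increments $\Delta,\widetilde\Delta$, Taylor's formula and \eqref{hess} give
\begin{align}
&|F(\U+\Delta)-F(\U)-F(\widetilde\U+\widetilde\Delta)+F(\widetilde\U)|\nonumber\\
&\quad\le\sum_e\delta_e|\Delta_e|+\sum_e|\partial_eF(\widetilde\U)||\Delta_e-\widetilde\Delta_e|
+\frac Kn\|\Delta-\widetilde\Delta\|_F\|\Delta+\widetilde\Delta\|_F+\frac Kn\chi\|\widetilde\Delta\|_F^2 .\label{four}
\end{align}
Here $\delta_e=|\partial_eF(\U)-\partial_eF(\widetilde\U)|$ and
\[
\chi^4=\min\big\{1,\ n^{-1/2}\max(\|\U-\widetilde\U\|,\|\U+\Delta-\widetilde\U-\widetilde\Delta\|)\big\}.
\]
If $(\U,\widetilde\U)$ is distributed as $(\X,\V)$, then Lemma \ref{lem:der} gives
\begin{equation}\label{delta}
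\E\sum_e\delta_e^2\le Kn^{-2}\E\|\X-\V\|_F^2\le K\epsilon^2,\qquad
\|\delta_e\|_4+\|\partial_eF(\widetilde\U)\|_4\le K/n .
\end{equation}

For the first claim, let $\vartheta$ maximize $R_\theta-\E R_\theta$, take $g'$ from Lemma \ref{lem:dec}, and form $\X',\V'$ from it. The expected maximum equals $\E[R_\vartheta(g)-R_\vartheta(g')]$. Apply \eqref{four} with $F=L_\vartheta$, $\U=\X'$, $\widetilde\U=\V'$, $\Delta=\X-\X'$ and $\widetilde\Delta=\V-\V'$. The bounds \eqref{delta} hold because $g'$ is independent of $\vartheta$. We have
\[
|\Delta_e|\le I_e\big(2\epsilon^{-1/2}+|x_e|I(|x_e|>\epsilon^{-1/2})+|x_e'|I(|x_e'|>\epsilon^{-1/2})\big).
\]
Use \eqref{dec} with $\eta_e=\delta_e$ for the first summand, and \eqref{work} for the other two. The first term of \eqref{four} then has mean at most $K(\epsilon^{1/2}+\omega)\sqrt\ell$.

By \eqref{work}, the second term has mean at most $K\epsilon\sqrt\ell$. The same holds for the third, since \eqref{work} gives
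\[
\E\|\Delta-\widetilde\Delta\|_F^2\le K\epsilon^2n\sqrt\ell,\qquad
\E\|\Delta\|_F^2+\E\|\widetilde\Delta\|_F^2\le Kn\sqrt\ell .
\]
By Lemma \ref{lem:rmt}(a), $\chi\le K\epsilon^{1/4}$ outside an event $\mathcal B$ of probability $o(1)$. Also $\|\widetilde\Delta\|_F^2\le K_\epsilon\sum I_e$. So the fourth term has mean at most
\[
K\epsilon^{1/4}\sqrt\ell+\frac{K_\epsilon}n\PP(\mathcal B)^{1/2}\Big\|\sum_eI_e\Big\|_2\le(K\epsilon^{1/4}+o(1))\sqrt\ell .
\]

For the variance we use the Efron--Stein inequality. Apply \eqref{four} with $\U=\X$, $\widetilde\U=\V$, $\Delta=\X^e-\X$ and $\widetilde\Delta=\V^e-\V$, then square, take expectations and sum over $e$. Splitting at $|x_e|=\epsilon^{-1/2}$ and using \eqref{delta}, the first term contributes $\sum_e\E\delta_e^2|x_e|^2\le K\epsilon+K\omega^2$. By H\"older's inequality the second and third contribute at most $K\epsilon^2$. Since $\|\X^e-\V^e\|\le2\|\X-\V\|$ and $v_e$ is bounded, the fourth contributes at most $K\epsilon^{1/2}+o(1)$.
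\end{proof}

\subsection{Gaussian comparison}
Let $Y_\theta(g)=L_\theta(\V)-\E L_\theta(\V)$, and let $\Gamma_\theta(g)$ be its gradient in $g$. Its coordinates are $\Re\big(\overline{\partial_eL_\theta(\V)}\,\psi'(g_e)\big)$. Lemma \ref{lem:der} gives $\|\Gamma_\theta\|\le K_\epsilon\|\V\|_F/n\le K_\epsilon$. Let $\hat g$ be an independent copy of $g$, and put $g^s=sg+\sqrt{1-s^2}\,\hat g$. Following \citet{Cha09}, define
\[
\tau^s_{\theta\theta'}=\langle\Gamma_\theta(g),\Gamma_{\theta'}(g^s)\rangle,\qquad
\tau_{\theta\theta'}=\int_0^1\tau^s_{\theta\theta'}\,ds .
\]
The Gaussian identity $\Cov(A(g),B(g))=\int_0^1\E\langle\nabla A(g),\nabla B(g^s)\rangle ds$ shows that $\tau$ satisfies the hypothesis \eqref{kernel} of Lemma \ref{lem:stein}, and that $\E\tau_{\theta\theta'}=\Cov(Y_\theta,Y_{\theta'})$.

Fix $s$. Let $\vartheta$ consist of the pair $(\vartheta_1,\vartheta_2)$ maximizing $|\tau^s_{\theta\theta'}-\E\tau^s_{\theta\theta'}|$ together with the sign of that difference. Apply Lemma \ref{lem:dec} to $\vartheta$ and the i.i.d. pairs $(g_e,g_e^s)$, and denote the new pairs by $(g_e',g_e^{s\prime})$. As before,
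\[
\E\max_{\theta,\theta'}|\tau^s_{\theta\theta'}-\E\tau^s_{\theta\theta'}|
\le K_\epsilon\E\|\Gamma_{\vartheta_1}(g)-\Gamma_{\vartheta_1}(g')\|+K_\epsilon\E\|\Gamma_{\vartheta_2}(g^s)-\Gamma_{\vartheta_2}(g^{s\prime})\| .
\]
By \eqref{hess}, \eqref{deloc}, \eqref{work} and the boundedness of $\psi$ and $\psi'$,
\[
\E\|\Gamma_{\vartheta_1}(g)-\Gamma_{\vartheta_1}(g')\|^2
\le K_\epsilon\E\sum_eI_e\big(n^{-2}+|\partial_eL_{\vartheta_1}(\V')|^2\big)\le K_\epsilon\frac{\sqrt\ell}n .
\]
The same bound holds for $g^s$. Integrating over $s$, we obtain
\[
\E\max_{\theta,\theta'}|\tau_{\theta\theta'}-\Cov(Y_\theta,Y_{\theta'})|\le K_\epsilon(\ell/n^2)^{1/4}=o(1).
\]
By Proposition \ref{prop:smooth} and $\Var L_\theta\le K$, the covariances of $Y$ and of $L$ differ entrywise by at most $K\omega+o(1)$. Apply Lemma \ref{lem:stein} with the shifts $u_\theta+\E L_\theta$, and then the first claim of Proposition \ref{prop:smooth}. The left side of \eqref{main} is at most $(K\sqrt\omega+K\omega+o(1))\sqrt\ell$. Letting $\epsilon\to0$ proves (ii).

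\subsection{Sharpness of the threshold}
Fix a small $w>0$ and let $d=\lfloor wn\rfloor\le p$. Let $\A$ range over a $\delta$-net, in spectral norm, of the real symmetric $d\times d$ matrices with $0\le\A\le\I$. The net can be chosen inside this set, with at most $(3/\delta)^{d^2}$ elements. Take $\T=\A\oplus0$, $\W=\I$, $f(x)=x$ and $u_\theta=-(1+2\sqrt w)\tr\A$.

Then $L_\theta=\tr\A\mathbf S$, where $\mathbf S$ is the upper left $d\times d$ block of $\X\X^*/n$. We may take $Z_\theta=\tr\A(\I+\mathbf G)$, where $\mathbf G$ is a Gaussian orthogonal ensemble with entry variances $(1+\delta_{ij})/n$. Since $\|\mathbf G\|\to2\sqrt w$ in $L^1$,
\[
\E\max_\theta(Z_\theta+u_\theta)\le\E\tr(\mathbf G-2\sqrt w\,\I)_+=o(n).
\]
The Mar\v cenko--Pastur density with ratio $w$ is bounded below by an absolute constant on $1+2\sqrt w+[w/4,w/2]$. Approximate by a net element the spectral projection of $\mathbf S$ onto $(1+2\sqrt w,\infty)$. For an absolute $c_0>0$ and large $n$, this gives
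\[
\E\max_\theta(L_\theta+u_\theta)\ge\E\tr\big(\mathbf S-(1+2\sqrt w)\I\big)_+-\delta\,\E(\tr\mathbf S+3d)\ge d(c_0w^2-4\delta).
\]
With $\delta=c_0w^2/8$, the two expected maxima differ by at least a constant multiple of $n$. On the other hand, $\ell_n\le1+w^2\log(3/\delta)n^2\le cn^2$ if $w$ is small and $n$ is large. This proves (iii).\qed

\section{Proof of Theorem \ref{thm:parisi}}\label{sec:proof2}
Fix a bounded linear operator that extends functions in $C^3[0,\Lambda]$ to $C^3$ functions supported in $[-1,\Lambda+1]$, and use the same letter for a function and its extension. Then $L_J(f)=\tr f(\B_J)$ has the form $L_\theta$, with $\W_{jj}=(n/m)I(j\in J)$. The fourth moment gives $\max_e|x_e|=o_p(\sqrt n)$. So by Lemma \ref{lem:rmt}(a), the event
\[
\mathcal B=\big\{\|\T\|(\|\X\|+\max_e|x_e|)^2>m\Lambda\big\}
\]
has probability $o(1)$. Outside $\mathcal B$, all the $\B_J$ have spectra in $[0,\Lambda]$, even after one entry of $\X$ is set to zero. By \eqref{deloc}, \eqref{oneentry} and the Efron--Stein inequality, every fixed $f\in\mathcal A$ that vanishes on $[0,\Lambda]$ therefore satisfies
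\begin{equation}\label{local}
\Var L_J(f)\le K\|f\|_*^2\max_e\big(\E|x_e|^4I(\mathcal B)\big)^{1/2}\to0 .
\end{equation}
Thus limiting covariances do not depend on how a function is extended within $\mathcal A$.

\subsection{Random part}
\begin{proposition}\label{prop:cov}
Theorem \ref{thm:parisi}\textup{(i)} holds, and
\[
\max_{J,J'}\big|\Cov(L_J(f),L_{J'}(f))-\xi_f(|J\cap J'|/m)\big|\to0 .
\]
\end{proposition}

\begin{proof}
\textit{Step 1: the stopped martingale.} Let $\E_j$ denote conditional expectation given the first $j$ columns, and put
\[
d_j(f)=(\E_j-\E_{j-1})L_{\{1,\dots,m\}}(f),\qquad Q_n(q;f,\tilde f)=\sum_{j\le qm}\E\,d_j(f)d_j(\tilde f).
\]
Given the common columns, $L_J$ and $L_{J'}$ are independent. The columns are exchangeable, so
\[
\Cov(L_J(f),L_{J'}(\tilde f))=Q_n(|J\cap J'|/m;f,\tilde f).
\]
The Efron--Stein inequality within column $j$, together with \eqref{oneentry}, gives
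\begin{equation}\label{dj}
\E\,d_j(f)^2\le K\|f\|_*^2/m .
\end{equation}

\textit{Step 2: logarithms.} Fix distinct $z_1,z_2<-z_0$, where $z_0$ is so large that Assumption \ref{as:had} applies and $|a|\le1/2$ whenever $|z_1|,|z_2|>z_0$. We show that
\begin{equation}\label{logcov}
Q_n(q;f_{z_1},f_{z_2})\to\Xi_q(z_1,z_2)\quad\text{uniformly in }q .
\end{equation}
All errors in this step are uniform in the column indices. Put $\rr_j=m^{-1/2}\T^{1/2}\X_{\cdot j}$, $b(z)=-z\us(z)$ and
\[
\D_j(z)=\sum_{l\le m,\,l\ne j}\rr_l\rr_l^*-z\I,\qquad
\varepsilon_j(z)=\rr_j^*\D_j^{-1}(z)\rr_j-\frac1m\tr\T\D_j^{-1}(z).
\]
The resolvents are positive definite, with norm at most $1/|z|$. By Lemma \ref{lem:rmt}(b) and \eqref{MP}, $1+m^{-1}\tr\T\D_j^{-1}(z)\to1/b(z)$ in probability.

The variables $m\varepsilon_j^2$ are uniformly integrable. To see this, split each entry of column $j$ into a bounded centered part and a centered remainder of $L^4$ norm at most $\epsilon$. The contribution of the bounded parts to $\sqrt m\,\varepsilon_j$ is bounded in $L^4$ by Lemma \ref{lem:rmt}(c). Expanding the variance shows that the rest has $L^2$ norm at most $K\epsilon$.

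We have $d_j(f_z)=(\E_j-\E_{j-1})\log(1+\rr_j^*\D_j^{-1}\rr_j)$. Expand the logarithm about $1+m^{-1}\tr\T\D_j^{-1}$. The remainder is at most $K\min\{|\varepsilon_j|,\varepsilon_j^2\}$, so uniform integrability gives
\[
\|d_j(f_z)-b(z)\E_j\varepsilon_j(z)\|_2=o(m^{-1/2}).
\]
Let $\breve\rr_l=\rr_l$ for $l<j$, and let $\breve\rr_l$ be independent copies for $l>j$. Write $\D=\D_j(z_1)$, and let $\breve\D$ be $\D_j(z_2)$ built from the $\breve\rr_l$. Put $b_k=b(z_k)$, $t=j/m$ and $w_j=m^{-1}\E\tr\T\D^{-1}\T\breve\D^{-1}$. Lemma \ref{lem:rmt}(b),(c) and Assumption \ref{as:had} give
\begin{equation}\label{djdj}
m\,\E\,d_j(f_{z_1})d_j(f_{z_2})=\kappa b_1b_2w_j+y\beta_x\us(z_1)\us(z_2)h_1(z_1,z_2)+o(1).
\end{equation}

To find $w_j$ we use, as in \citet{Cui26}, the identity
\[
z_1\D^{-1}-z_2\breve\D^{-1}=\sum_{l\ne j}\D^{-1}\big(z_1\breve\rr_l\breve\rr_l^*-z_2\rr_l\rr_l^*\big)\breve\D^{-1}.
\]
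Multiply by $\T/m$ and take the expected trace. In each term $\rr^*\breve\D^{-1}\T\D^{-1}\rr$, remove $\rr$ by the Sherman--Morrison formula from every resolvent that contains it. Removal from $\D$ or $\breve\D$ produces a factor in $(0,1]$ that tends in probability to $b_1$ or $b_2$, respectively. By Lemma \ref{lem:rmt}(c) and the rank one perturbation bound, the remaining quadratic form is within $O(m^{-1/2})$ in $L^2$ of $m^{-1}\tr\T\D^{-1}\T\breve\D^{-1}$. Hence
\[
z_1(b_1^{-1}-1)-z_2(b_2^{-1}-1)=\big[t(z_1-z_2)b_1b_2+(1-t)(z_1b_2-z_2b_1)\big]w_j+o(1).
\]
Let $c=z_1/b_1-z_2/b_2=1/\us(z_2)-1/\us(z_1)$, which is nonzero. By \eqref{MP}, $z_1-z_2=c(1-a)$. The last display thus reads $ca=c\,b_1b_2(1-ta)w_j+o(1)$, so $b_1b_2w_j=a/(1-ta)+o(1)$. Summing \eqref{djdj} over $j\le qm$ proves \eqref{logcov}.

The function $h_1$ is analytic for $|z_1|,|z_2|>z_0$, by Vitali's theorem, if $z_0$ is large. The map $z\mapsto f_z$ is continuous in $\|\cdot\|_*$. By \eqref{dj}, the convergence \eqref{logcov} therefore also holds for $z_1=z_2$.

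\textit{Step 3: general functions.} Let $\mathcal L$ be the real span of the constants and the $f_z$, $z<-z_0$. It is dense in $C^3[0,\Lambda]$: expansion in $1/z$ shows that a continuous functional vanishing on $\mathcal L$ vanishes on every monomial. By \eqref{local}, \eqref{dj} and \eqref{logcov}, $Q_n(q;f,\tilde f)$ converges uniformly in $q$ for all $f,\tilde f\in C^3[0,\Lambda]$. The limit $Q$ is a bounded bilinear form, and $q\mapsto Q(q;f,f)$ is Lipschitz with constant $K\|f\|_{C^3}^2$.

Extend $Q$ bilinearly to complex functions. By analyticity, $Q(q;f_{z_1},f_{z_2})=\Xi_q(z_1,z_2)$ for all complex $z_1,z_2$ of large modulus. A polynomial satisfies $f=f(0)-(2\pi i)^{-1}\oint f'(z)f_z\,dz$ in $C^3[0,\Lambda]$. Hence $Q(q;f,f)$ equals \eqref{xi} for polynomials, and it is the required continuous extension.

Put $a_\circ=y\us(z_1)\us(z_2)h_1$. Then
\[
\Xi_q=q\big[\kappa(a-a_\circ)+(\kappa+\beta_x)a_\circ\big]+\kappa\sum_{l\ge2}\frac{q^la^l}l .
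\]
For negative arguments, $a_\circ$ and $a-a_\circ$ are limits of the Gram kernels of the diagonal and off-diagonal parts of $m^{-1/2}\us\T(\us\T+\I)^{-1}$. Also $\kappa+\beta_x=\E|x_{11}|^4-1\ge0$. By the Schur product theorem, every coefficient of $\Xi_q$ is a positive semidefinite kernel. So on $\mathcal L$ we have $\xi_f(q)=\sum_{l\ge1}c_l(f)q^l$ with nonnegative quadratic forms $c_l$. The Lipschitz bound gives $\sum lc_l(f)\le K\|f\|_{C^3}^2$. Thus $f\mapsto(\sqrt{lc_l(f)})_l$ is Lipschitz into the square summable sequences, and by density every $\xi_f$ is a mixture.

Finally let $\T=\I$, and put $r(z)=\sqrt y\,\us/(1+\us)$ for $z<-z_0$. Then $a=a_\circ=r(z_1)r(z_2)$. By \eqref{MP}, $1+y-z=\sqrt y(r+1/r)$, so the coefficients of $f_z$ are $\hat f_l=2(-1)^{l-1}r^l/l$ for $l\ge1$. This proves \eqref{white} on $\mathcal L$, and continuity gives it in general.
\end{proof}

\subsection{Nonrandom part}
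The centering is handled by the following bound, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:bias}
Let Assumption \ref{as:x} hold, let $p/m$ and $\|\T\|$ be bounded, and let $f\in C^3(\R)$ be supported in a fixed compact set. Then $|\E\int f\,dG_J|\le K\|f\|_{C^3}$.
\end{lemma}

\subsection{The ground state}\label{sec:ground}
We first show that $\mathcal E_\rho(\xi)$ exists, by the superadditivity argument of \citet{GT02}. Put $M(n,m)=\sqrt m\,\E\max_JZ_J^\xi$ and $M(n,0)=0$. Then $0\le M(n,m)\le n\sqrt{2\xi(1)}$. Since $\xi$ is convex on $[0,1]$,
\[
(m_1+m_2)\,\xi\Big(\frac{k_1+k_2}{m_1+m_2}\Big)\le m_1\xi\Big(\frac{k_1}{m_1}\Big)+m_2\xi\Big(\frac{k_2}{m_2}\Big),
\]
with equality when $k_1=m_1$ and $k_2=m_2$. Slepian's inequality, applied to the sets $J_1\cup J_2$, gives
\[
M(n_1+n_2,m_1+m_2)\ge M(n_1,m_1)+M(n_2,m_2).
\]
Hence $M(n,m)\ge\lfloor\min\{m/m_0,(n-m)/(n_0-m_0)\}\rfloor M(n_0,m_0)$ for $0<m_0<n_0$. Let $n\to\infty$ with $m/n\to\rho$, and then $n_0\to\infty$ with $m_0/n_0\to\rho$. We get $\liminf M(n,m)/n\ge\limsup M(n_0,m_0)/n_0$ along any two such sequences. So the limit exists and does not depend on the sequence.

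\begin{proof}[Proof of \textup{(ii)}]
The family of all subsamples has $\ell_n\le1+n\log2$. By Theorem \ref{thm:gauss}(ii), $\max_J(L_J-\E L_J)$ is within Wasserstein distance $o(\sqrt n)$ of the maximum of the centered Gaussian field with the same covariance. By Proposition \ref{prop:cov} and Lemma \ref{lem:stein}, the latter is within $o(\sqrt n)$ of $\max_JZ_J^{\xi_f}$. This last maximum has mean $\sqrt n\,\mathcal E_\rho(\xi_f)+o(\sqrt n)$ and variance at most $\xi_f(1)$. Lemma \ref{lem:bias} changes the centering by $O(1)$, which proves the first limit. The second follows on replacing $f$ by $-f$.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Since $\rho\ge1/4$, the function $\zeta$ in \eqref{formula} is a power series with nonnegative coefficients, and $\zeta'(1)<\infty$. Let $\mathcal H$ and $\mathcal F_\beta$ be as in Lemma \ref{lem:parisi}. Identify $\sigma\in\{\pm1\}^n$ with $J=\{j:\sigma_j=1\}$. On the slice $|J|=k$, the covariance of $\mathcal H/\sqrt n$ is $\xi(1-|J\setminus J'|/(\rho n))$. If $k/n\to\rho$, this is uniformly close to $\xi(|J\cap J'|/k)$. Lemma \ref{lem:stein} then gives
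\begin{equation}\label{slice}
n^{-1}\E\max_{|J|=k}\mathcal H\to\mathcal E_\rho(\xi)\qquad\text{whenever }k/n\to\rho .
\end{equation}
In particular, $\mathcal E_\rho(\xi)\le\mathcal F_\beta(\lambda)-(2\rho-1)\lambda$ for all $\beta>0$ and $\lambda$.

Fix $\beta$. The function $\mathcal F_\beta$ is convex. By Lemma \ref{lem:parisi} it is also an infimum of functions whose second derivatives are at most $\beta$, so it is differentiable. Since $\mathcal F_\beta(\lambda)\ge|\lambda|$, the function $\mathcal F_\beta(\lambda)-(2\rho-1)\lambda$ has a minimizer $\lambda_*$, and $\mathcal F_\beta'(\lambda_*)=2\rho-1$.

Let $S_k=(\beta n)^{-1}\log\sum_{|J|=k}e^{\beta\mathcal H}$. Gaussian concentration gives $\E\max_k|S_k-\E S_k|\to0$, and there are only $n+1$ slices. Therefore
\[
\mathcal F_\beta(\lambda)=\lim_n\max_k\{\E S_k+\lambda(2k/n-1)\}.
\]
Let $k_n$ attain the maximum at $\lambda_*$. By this formula, every limit point of $2k_n/n-1$ is a subgradient of $\mathcal F_\beta$ at $\lambda_*$. Hence $k_n/n\to\rho$. Since $S_k\le n^{-1}\max_{|J|=k}\mathcal H+\beta^{-1}\log2$, we obtain from \eqref{slice} and Lemma \ref{lem:parisi}
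\[
\mathcal E_\rho(\xi)\le\inf_{\gamma\le\beta,\ \lambda}\{\mathcal P^\beta_\zeta(\gamma,\lambda)-(2\rho-1)\lambda\}\le\mathcal E_\rho(\xi)+\frac{\log2}\beta .
\]
The Cole--Hopf steps are monotone and commute with the addition of constants. Comparing the terminal conditions gives $0\le\mathcal P_\zeta^\beta-\mathcal P_\zeta\le\beta^{-1}\log2$. Letting $\beta\to\infty$ proves \eqref{formula}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:det}}
The determinant factorizes, so we may take $\T=\I$. Let $\widehat\B_J\le\B_J$ be the covariance matrix centered at the subsample mean. We first bound its smallest eigenvalue uniformly in $J$.

Work on the event $\|\X\|\le K\sqrt m$, and let $\X_J$ consist of the columns in $J$. If $\lambda_{\min}(\widehat\B_J)\le\delta^2$, there are a unit vector $\vv$ and $|c|\le K$ with $\|\X_J^\top\vv-c\mathbf 1\|\le\delta\sqrt m$. The same bound with $K\delta$ in place of $\delta$ then holds for a pair $(\vv,c)$ in a fixed $\delta$-net of size $(K/\delta)^{p+1}$. For fixed $\vv$, the coordinates of $\X_J^\top\vv$ are independent and have bounded densities by Lemma \ref{lem:rmt}(d). A volume bound shows that each choice of $(J,\vv,c)$ has probability at most $(K\delta)^m$. The total is at most
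\[
2^n(K/\delta)^{p+1}(K\delta)^m ,
\]
which tends to zero for a small fixed $\delta<1-\sqrt y$, since $m-p$ is of order $n$.

Thus, with probability tending to one, all $\B_J$ and $\widehat\B_J$ have spectra in $[\delta^2,\Lambda]$. By interlacing, their log determinants then differ by at most $\log(\Lambda/\delta^2)$. Apply Theorem \ref{thm:parisi} to a function $f\in C^3[0,\Lambda]$ that equals $\log x$ on $[\delta^2,\Lambda]$. Here $\hat f_l=2(-1)^{l-1}y^{l/2}/l$, so \eqref{white} gives the stated $\xi$. The centering is the standard integral $p\int\log x\,dF^{y_n,\delta_1}=(p-m)\log(1-y_n)-p$.\qed

\section{Useful lemmas}\label{sec:lemmas}
The first lemma is a comparison of Sudakov--Fernique type for Stein kernels, in the manner of \citet{NPV14}.

\begin{lemma}\label{lem:stein}
Let $Y$ be a centered random vector in $\R^d$, and let $\tau$ be an integrable random matrix such that
\begin{equation}\label{kernel}
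\E Y_j\Psi(Y)=\sum_i\E\,\tau_{ij}\,\partial_i\Psi(Y)
\end{equation}
for all $j$ and all smooth Lipschitz $\Psi$. Let $Y'\sim N(0,\Sigma)$ and $\eta=\E\max_{i,j}|\tau_{ij}-\Sigma_{ij}|$. Then for all $u\in\R^d$,
\[
\mathbb W\big(\max_i(Y_i+u_i),\ \max_i(Y_i'+u_i)\big)\le4\sqrt{(1+\log d)\eta}.
\]
If $Y$ is Gaussian, one may take $\tau$ to be its covariance matrix.
\end{lemma}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz, $\varphi_\beta(x)=\E\varphi(x+Z/\beta)$ and $\Psi(v)=\varphi_\beta(\beta^{-1}\log\sum_ie^{\beta(v_i+u_i)})$. Then $\Psi(v)$ differs from $\varphi(\max_i(v_i+u_i))$ by at most $(1+\log d)/\beta$, and $\sum_{i,j}|\partial_{ij}\Psi|\le3\beta$. Take $Y'$ independent of $(Y,\tau)$ and put $Y^t=\sqrt t\,Y+\sqrt{1-t}\,Y'$. By \eqref{kernel} and Gaussian integration by parts,
\[
\Big|\frac d{dt}\E\Psi(Y^t)\Big|=\frac12\Big|\sum_{i,j}\E(\tau_{ij}-\Sigma_{ij})\partial_{ij}\Psi(Y^t)\Big|\le\frac32\beta\eta .
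\]
The distance is thus at most $2(1+\log d)/\beta+3\beta\eta/2$. Optimize over $\beta$.
\end{proof}

\begin{lemma}\label{lem:rmt}
\textup{(a)} \textup{(\citealp{YBK88}; \citealp[Theorem 5.8]{BS10}.)} Let a $p\times n$ matrix have i.i.d. centered entries with a fixed law, variance $\sigma^2$ and finite fourth moment. If $\limsup p/n\le c$, its norm is at most $(\sigma(1+\sqrt c)+o_p(1))\sqrt n$.

\textup{(b)} \textup{(\citealp[(2.5) and (3.1)]{NY16}.)} Under Assumptions \ref{as:x} and \ref{as:T}, for $z<0$, nonrandom $J$ and every bounded sequence of nonrandom vectors $\vv$,
\[
\vv^*\big[(\B_J-z\I)^{-1}+z^{-1}(\us(z)\T+\I)^{-1}\big]\vv\to0\quad\text{in probability}.
\]

\textup{(c)} \textup{(\citealp[(1.15)]{BS04}; \citealp[Lemma 2.7]{BS98}.)} Let $\mathbf x$ have i.i.d. standardized entries with finite fourth moment, and put $q_{\A}=\mathbf x^*\A\mathbf x-\tr\A$ for nonrandom $\A$. Then
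\[
\E q_{\A}q_{\A'}=\tr\A\A'+|\E x_1^2|^2\tr\A^\top\A'+(\E|x_1|^4-|\E x_1^2|^2-2)\sum_i\A_{ii}\A'_{ii},
\]
and $\|q_{\A}\|_r\le K_r\|x_1\|_{2r}^2\|\A\|_F$ for $r\ge2$.

\textup{(d)} \textup{(\citealp{RV15}.)} If independent real variables $x_i$ have densities bounded by $M$ and $\sum v_i^2=1$, then $\sum v_ix_i$ has a density bounded by $\sqrt2M$.
\end{lemma}

Since (b) holds along every sequence of vectors and the resolvent is bounded, it holds in $L^2$ uniformly over bounded $\vv$. Applied with $m-1$ observations, it also covers $\D_j^{-1}(z)$.

\begin{lemma}[Parisi formula; \citealp{Tal06,Pan13,Pan14}]\label{lem:parisi}
Let $\zeta$ be a power series with nonnegative coefficients and $\zeta'(1)<\infty$. Let $\mathcal H$ be a centered Gaussian field on $\{\pm1\}^n$ with covariance $n\zeta(\langle\sigma,\sigma'\rangle/n)$. Define $\mathcal P_\zeta^\beta$ by \eqref{parisi}, with the terminal condition $\Phi(1,u)=\beta^{-1}\log(2\cosh\beta u)$. Then
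\[
\mathcal F_\beta(\lambda):=\lim_n\frac1{\beta n}\E\log\sum_\sigma e^{\beta(\mathcal H(\sigma)+\lambda\sum_j\sigma_j)}=\inf_{\gamma\le\beta}\mathcal P_\zeta^\beta(\gamma,\lambda).
\]
For $\gamma\le\beta$ one has $0\le\partial_u^2\Phi\le\beta(1-(\partial_u\Phi)^2)$.
\end{lemma}

The last inequality holds at $t=1$ and is preserved by each Cole--Hopf step. The references assume that the coefficients of $\zeta$ decay rapidly. To remove this condition, replace $\zeta$ by its Taylor polynomial $\zeta_k$, $k\ge1$. Jensen's inequality shows that the expected free energy changes by at most $\beta(\zeta(1)-\zeta_k(1))/2$. By the derivative bounds and the maximum principle, $\mathcal P_\zeta^\beta$ changes by at most $2\beta(\zeta'(1)-\zeta_k'(1))$, uniformly in $\gamma\le\beta$. Both errors vanish as $k\to\infty$. The constant term of $\zeta$ affects neither side.

\appendix
\section{Proof of Lemma \ref{lem:bias}}\label{app}
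\textit{Reduction to complex Gaussian entries.} We replace the columns one at a time. Condition on the sum $\A$ of the other $m-1$ rank one terms, and let $\rr=m^{-1/2}\T^{1/2}\mathbf x$ be the column to be replaced. Let $S_{\rr}=p(F^{\A}-F^{\A+\rr\rr^*})$ be the spectral shift function, and let $P_v$ be the Poisson kernel. For $z=u+iv$ with $v>0$,
\[
\tr f(\A+\rr\rr^*)-\tr f(\A)=\int f'S_{\rr},\qquad
\pi(P_v*S_{\rr})(u)=\arg\big(1+\rr^*(\A-z\I)^{-1}\rr\big).
\]
Put $c(z)=1+m^{-1}\tr\T(\A-z\I)^{-1}$ and write $1+\rr^*(\A-z\I)^{-1}\rr=c(z)(1+w)$. Then $\E w=0$, and Lemma \ref{lem:rmt}(c) gives
\[
\E|w|^2\le\frac{K\tr\T(\A-z\I)^{-1}(\A-\bar z\I)^{-1}}{m^2|c(z)|^2}=\frac K{mv}\Im\frac{-1}{c(z)} .
\]
Both $c$ and $c(1+w)$ have arguments in $[0,\pi)$. Treating $|w|\le1/2$ and $|w|>1/2$ separately, we get
\[
|\arg(c(1+w))-\arg c-\Im w|\le K|w|^2 .
\]
The function $1-1/c$ is the Stieltjes transform of a positive measure of mass $m^{-1}\tr\T$, so $\int\Im(-1/c)\,du\le K$. These estimates also hold for a complex Gaussian column $\rr'$, with the same $c$. Hence
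\[
\|P_v*(\E S_{\rr}-\E S_{\rr'})\|_{L^1}\le K/(mv).
\]
Taking $v=1/|t|$ shows that the Fourier transform of $\E S_{\rr}-\E S_{\rr'}$ at $t$ is at most $K|t|/m$. The $m$ replacements therefore change $\E\tr f(\B_J)$ by at most $K\int t^2|\hat f(t)|\,dt\le K\|f\|_{C^3}$, where $\hat f$ is now the Fourier transform.

\textit{The Gaussian case.} We use the enlarged model of \citet{NY16}, with an interpolation similar to those of \citet{GT02} and \citet{BBH23}. Let $\B^{(k)}$ be the complex Gaussian sample covariance matrix with dimension $kp$, sample size $km$ and population $\I_k\otimes\T$. Put $C_k(t)=k^{-1}\E\tr\cos(t\sqrt{\B^{(k)}})$. By \citet{Sil95}, as $k\to\infty$,
\[
C_k(t)\to C_\infty(t)=p\int\cos(t\sqrt x)\,dF^{y_n,H_p}(x).
\]

Give the two halves of the rows of a $2p\times2m$ matrix the signs $\epsilon_i=\pm1$, and the two halves of its columns the signs $\epsilon_j'=\pm1$. Let $\U_s$, $0\le s\le1$, have independent complex Gaussian entries with variances $(1+s\epsilon_i\epsilon_j')/(2m)$. Let $\M_s$ be the Hermitian dilation of $(\I_2\otimes\T)^{1/2}\U_s$. The value $s=0$ gives $\B^{(2)}$, and $s=1$ gives two independent copies of $\B^{(1)}$. Gaussian integration by parts yields
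\[
\frac d{ds}\E\tr e^{it\M_s}=-\frac{t^2}{2m}\int_0^1\E\big[\tr(\mathbf E_1e^{iut\M_s})\,\tr(\mathbf E_2e^{i(1-u)t\M_s})\big]du,
\]
where $\mathbf E_1=\mathrm{diag}(\T,-\T,0,0)$ and $\mathbf E_2=\mathrm{diag}(0,0,\I_m,-\I_m)$.

Exchanging the halves of both rows and columns preserves the law and reverses the sign of each trace. So both traces have mean zero. As functions of the standardized entries they are Lipschitz with constant $Kt\|\mathbf E_r\|_F/\sqrt m\le Kt$, $r=1,2$. By the Gaussian Poincar\'e inequality their variances are at most $Kt^2$. Thus $|C_1(t)-C_2(t)|\le Kt^4/m$.

The same argument applied to $\B^{(k)}$ gives $|C_k(t)-C_{2k}(t)|\le Kt^4/(k^2m)$. Summing over $k=1,2,4,\dots$, we find
\[
|C_1(t)-C_\infty(t)|\le\min\{Kt^4/m,\ 2p\}\le Kt^2 .
\]
By \eqref{class}, the Gaussian bias is at most $K\|f\|_*\le K\|f\|_{C^3}$.\qed

\end{document}
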